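\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amssymb,mathtools,booktabs,tabularx,enumitem,float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Wl}{\mathcal{W}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}

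\title[Generic Partial Regularity for Polyhedral Obstacles]{Generic Partial Regularity and Wasserstein Stability of Free Boundaries in Polyhedral Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider vector-valued policies that take values in a convex polyhedron and minimize the Dirichlet energy plus a linear term.
The coefficient of that term, the forcing, is an average over a probability law.
Such systems need not have a comparison principle.
For every polyhedron, every space dimension \(d\), and almost every smooth forcing, we prove that the interior free boundary is a smooth hypersurface outside a closed set of zero \((d-1)\)-dimensional measure.
Across this hypersurface the active face changes by exactly one dimension.
Here ``almost every'' refers to any random series with independent, absolutely continuous coefficients and densely spanning terms.
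No sign or nondegeneracy condition is imposed, and the conclusion fails for some smooth forcings.
If the forcing is Lipschitz in the type, the free boundary is Lipschitz stable in the 1-Wasserstein distance near each point of the hypersurface.
For a generic population forcing, localized volumes of the empirical regimes near such points satisfy a central limit theorem.
For every Lipschitz forcing, the free boundary has locally finite \((d-1)\)-dimensional measure away from an explicit degeneracy set.
The proofs replace monotonicity by an \(L^1\) estimate and an approximation property of the linearized problem.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A planner who designs a schedule for a heterogeneous population usually controls several instruments at once.
Floors, ceilings, and limits on the gaps between instruments confine the policy to a convex polyhedron.
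The domain then splits into regimes, one for each face on which the policy may lie.
The interfaces between regimes can cross, touch, or merge, and each of them influences the others.
To estimate how they respond to a change in the population, one must first know whether they are surfaces at all.

For a single instrument, Huang \cite{Huang} followed a perturbation of the population law through a lower-level optimization to the free boundary.
In one space dimension this gave Wasserstein moduli and a central limit theorem for the threshold.
In higher dimensions the boundary estimate is conditional on a regular patch with a stable defining function \cite[Assumption~8.1]{Huang}.
Vector-valued policies are listed there as an open direction, because the constraint set has corners.
We treat both questions through the chain
\[
\text{generic forcing}
\longmapsto\text{linearized problem}
\longmapsto\text{regular patches}
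\longmapsto\text{stable interface}.
\]
The main theorem says that, for almost every smooth forcing, regular patches cover the free boundary up to a closed set of zero surface measure, whatever the polyhedron and the dimension.

In the scalar obstacle problem with smooth positive forcing, the free boundary is smooth near its regular points \cite{Caffarelli77,Caffarelli98,KN} and has locally finite surface measure \cite{BK,Caffarelli81}.
The singular set can nevertheless have positive surface measure \cite{Schaeffer}.
Monneau \cite{Monneau} proved that it is generically empty in the plane.
Figalli, Ros-Oton, and Serra \cite{FRS} reached dimension four and showed that it is generically \(\Hs^{d-4}\)-null in higher dimensions.
Dimensions five and six are treated in the recent preprints \cite{Kim,Six}.
These scalar results are much finer than ours, and they rely on ordered families of solutions.
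Quantitative stability of the scalar contact set is studied in \cite{Blank,SerfatySerra,BlankLeCrone}, and differentiability of the solution in \cite{Mignot}.

The best understood system is the multiple membrane problem \cite{CVC}, where the polyhedron is \(\{z_1\geq\dots\geq z_m\}\).
Convergence of its coincidence sets under perturbation is proved in \cite{ARS}.
Savin and Yu obtained optimal regularity of solutions \cite{SY1}.
They analyzed the main types of intersection points for three membranes, including their behavior under generic perturbations \cite{SY2}, and treated any number of membranes in the plane \cite{SY3}.
That system has a comparison principle.
For a general polyhedron there may be no ordering cone for which the solution map is monotone (Example~\ref{ex:no-order}), and we know of no earlier almost-everywhere regularity theorem for the free boundary, generic or otherwise.

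Our substitute for comparison is a vector form of the \(L^1\) contraction of Brezis and Strauss \cite{BrezisStrauss}.
It uses a norm adapted to finitely many orthogonal projections.
The norm is not new: it comes from the theory of paracontracting matrices \cite{VEB}, and related constructions give Lipschitz continuity of polyhedral Skorokhod maps and stop operators \cite{DupuisIshii,DeschTuri}.
The new step is the passage from this estimate to regularity.
At a generic forcing, the Laplacian of a linearized solution can concentrate on an interface only in the direction of the jump of the Laplacian of the policy.
We show that the same restriction passes to a much larger class of test fields.
Explicit test fields then exclude, almost everywhere, every blow-up except a half-space profile along one edge.

We obtain the following results for the Dirichlet energy with a linear forcing term.
\begin{enumerate}[label=(\roman*)]
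\item For almost every smooth forcing, in the sense of Definition~\ref{def:diffuse}, the interior free boundary is a smooth hypersurface between two adjacent faces, outside a closed \(\Hs^{d-1}\)-null set (Theorem~\ref{thm:main}).
\item Near each point of that hypersurface, a type-Lipschitz forcing moves the free boundary by at most a constant times the Wasserstein distance.
\item For every Lipschitz forcing, the free boundary has locally finite \(\Hs^{d-1}\) measure away from an explicit degeneracy set.
\item Under a positive margin, the regimes are Wasserstein-Lipschitz in volume and are estimated at rate \(N^{-1/2}\), in any type dimension.
\item At a generic population forcing, volumes of the empirical regimes localized on a regular patch are asymptotically normal.
\end{enumerate}

Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:variational} proves the \(L^1\) estimate.
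Section~\ref{sec:local} contains the local theory for a fixed forcing.
The main theorem is proved in Section~\ref{sec:generic}.
Sections~\ref{sec:stability} and~\ref{sec:empirical} give its deterministic and statistical consequences, and Section~\ref{sec:tax} an application.
A discussion and two appendices close the paper.

\section{Setting and assumptions}
\label{sec:setting}

\subsection{Policies, faces, and regimes}

Let \(\Omega\subset\R^d\), \(d\geq1\), be a bounded Lipschitz domain, and let
\[
K=\{z\in\R^m:s_i(z)\geq0\text{ for }i\in\mathcal I\},
\qquad s_i(z)=a_i\cdot z+b_i,\quad |a_i|=1,
\]
be nonempty, with \(\mathcal I\) finite.
The normals of the active constraints need not be linearly independent.
Fix \(u_D\in H^1(\Omega;\R^m)\) with values in \(K\).
For a forcing \(f\in L^\infty(\Omega;\R^m)\), the policy \(u_f\) solves
\begin{equation}
\min\left\{\int_\Omega\frac12|\nabla u|^2+f\cdot u\dd x:
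\ u-u_D\in H^1_0,\ u\in K\text{ a.e.}\right\}.
\label{eq:problem}
\end{equation}
A coupled smoothness cost \(\frac12\sum_k\partial_ku\cdot M\partial_ku\), with \(M\) constant, symmetric, and positive definite, reduces to this form under \(u\mapsto M^{1/2}u\).
A forcing is called smooth if it belongs to \(C^\infty(\overline\Omega;\R^m)\).

For \(z\in K\), let \(F(z)\) be the smallest face containing \(z\).
For a nonempty face \(F\), let \(I(F)\) be the set of constraints vanishing on \(F\), and put
\[
L_F=\{y:a_i\cdot y=0\text{ for }i\in I(F)\},
\qquad
T_F=\{y\in L_F^\perp:a_i\cdot y\geq0\text{ for }i\in I(F)\}.
\]
The orthogonal projections onto \(L_F\) and \(L_F^\perp\) are \(P_F\) and \(P_F^\perp\).
The cone \(T_F\) contains no line, so it is generated by its extreme rays.
We call their unit vectors the \emph{edges} of \(T_F\).
An edge \(e\) determines a face \(H\supset F\) with \(L_H=L_F\oplus\R e\), and \(T_H\) is the orthogonal projection of \(T_F\) onto \(e^\perp\).
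Let \(\Ed\) be the finite set of all edges of all the cones \(T_F\).

The policy is continuous in \(\Omega\) by Proposition~\ref{prop:basic}.
Its regimes, its free boundary, and the degeneracy set of a continuous forcing are
\begin{gather*}
A_F(f)=\{x\in\Omega:F(u_f(x))=F\},
\qquad
\Gamma_f=\Omega\cap\bigcup_F\partial A_F(f),\\
D_f=\{x\in\Omega:e\cdot f(x)=0\text{ for some }e\in\Ed\}.
\end{gather*}
For \(K=[0,\infty)\), the last two are the usual free boundary and the zero set of \(f\).

\begin{definition}[Simple regular point]
\label{def:regular}
Let \(f\) be smooth, \(x_0\in\Gamma_f\setminus D_f\), and \(F=F(u_f(x_0))\).
The point \(x_0\) is \emph{simple regular} if there is an edge \(e\) of \(T_F\) such that, near \(x_0\),
\[
P_F^\perp\bigl(u_f-u_f(x_0)\bigr)=we,
\qquad w\geq0,
\qquad \Delta w=(e\cdot f)\chi_{\{w>0\}},
\qquad e\cdot f>0,
\]
and \(\Gamma_f\) is a \(C^\infty\) hypersurface with \(w=0\) on one side and \(w>0\) on the other.
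\end{definition}

Exactly two regimes meet at such a point: that of \(F\), and that of the face \(H\) determined by \(e\).
Simple regular points form a relatively open subset of \(\Gamma_f\).

\subsection{Probability laws and random forcings}

As in the one-dimensional free-boundary theory of \cite{Huang}, we suppose that the loss caused by a follower of type \(\theta\) is affine in the policy once the follower's response has been substituted.
Its slope is \(\varrho(x,\theta)\in\R^m\), and a law \(\mu\) produces the forcing
\[
f_\mu(x)=\int_\Theta\varrho(x,\theta)\,\mu(\mathrm d\theta).
\]
In the notation of \cite{Huang}, \(f_\mu=-q_\mu\) and \(\gamma=1\).
We abbreviate \(\Gamma_\mu=\Gamma_{f_\mu}\).

\begin{assumption}[Type-Lipschitz forcing]
\label{ass:types}
The type space \((\Theta,d_\Theta)\) is compact.
For every \(k\), the functions \(\varrho(\cdot,\theta)\) are bounded in \(C^k(\overline\Omega)\) uniformly in \(\theta\).
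Moreover, \(|\varrho(x,\theta)-\varrho(x,\eta)|\leq L_\varrho d_\Theta(\theta,\eta)\).
\end{assumption}

Integration against a coupling gives
\begin{equation}
\|f_\mu-f_\nu\|_{L^\infty}\leq L_\varrho W_1(\mu,\nu).
\label{eq:W1}
\end{equation}

\begin{definition}[Diffuse forcing]
\label{def:diffuse}
A random forcing is \emph{diffuse} if it has the form
\[
f=h_0+\sum_{j\geq1}\xi_jh_j,
\]
where the \(h_j\) are fixed smooth forcings, \(h_1,h_2,\dots\) span a dense subspace of \(C(\overline\Omega;\R^m)\), the \(\xi_j\) are independent real random variables with densities, and the series converges almost surely in \(C^\infty(\overline\Omega;\R^m)\).
\end{definition}

This class includes Gaussian series and arbitrarily small bounded perturbations of any smooth \(h_0\).

\subsection{Guide to the main results}

Table~\ref{tab:map} shows which hypotheses each conclusion uses.
The polyhedron and the dimensions are arbitrary throughout.

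\begin{table}[H]
\centering
\caption{Hypotheses and conclusions.}
\label{tab:map}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Result & Hypotheses & Conclusion\\
\midrule
Theorem~\ref{thm:L1} & bounded forcings & \(L^1\) stability of \(\Delta u_f\)\\
Corollary~\ref{cor:volume} & type-Lipschitz forcing, positive margin & regimes are \(W_1\)-Lipschitz in volume\\
Theorem~\ref{thm:measure} & Lipschitz forcing & locally finite \(\Hs^{d-1}\) measure off \(D_f\)\\
Theorem~\ref{thm:main} & diffuse forcing & almost surely, \(\Hs^{d-1}\)-almost every point of \(\Gamma_f\) is simple regular\\
Theorem~\ref{thm:patch} & simple regular point & local Lipschitz motion of \(\Gamma_f\)\\
Theorem~\ref{thm:clt} & typical population forcing, simple regular point & influence function and central limit theorem\\
\bottomrule
\end{tabularx}
\end{table}

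\section{The upper variational problem}
\label{sec:variational}

For a convex function \(\Psi\), we write \(\Psi'(z;\sigma)=\max_{\omega\in\partial\Psi(z)}\omega\cdot\sigma\) for its directional derivative.
We repeatedly use Kato's inequality in the form \(\Delta\Psi(z)\geq\Psi'(z;\Delta z)\), which is stated precisely and proved in Lemma~\ref{lem:kato}.
Let \(\zeta\in H^1_0(\Omega)\) solve \(-\Delta\zeta=1\).

\subsection{Existence and complementarity}

The normal cone \(\Nor_K(z)\) consists of the vectors \(-\sum_i\alpha_ia_i\), with \(\alpha_i\geq0\) and the sum taken over the constraints active at \(z\).
The following facts are standard.

\begin{proposition}[Complementarity system]
\label{prop:basic}
Problem \eqref{eq:problem} has a unique solution.
It is the only admissible function with \(\Delta u\in L^2\) and
\begin{equation}
\lambda_f:=\Delta u-f\in\Nor_K(u)\quad\text{a.e.}
\label{eq:inclusion}
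\end{equation}
It satisfies \(\Delta u_f=P_Ff\) a.e.\ on \(A_F(f)\), and \(u_f\in H^2_{\mathrm{loc}}\cap C^{1,\alpha}_{\mathrm{loc}}\) for every \(\alpha<1\).
Moreover,
\begin{equation}
\|u_f-u_g\|_{H^1_0}\leq C\|f-g\|_{H^{-1}},
\qquad
\|u_f-u_g\|_{L^r}\leq C\|f-g\|_{L^r}\quad(r=1,\infty).
\label{eq:policy}
\end{equation}
\end{proposition}

\begin{proof}
Coercivity and strict convexity give a unique minimizer, characterized by its variational inequality.
Adding the inequalities for \(f\) and \(g\) gives the first estimate.
Also, \eqref{eq:inclusion} implies the variational inequality.

To obtain \eqref{eq:inclusion}, solve \(\Delta u_\varepsilon=f+\beta_\varepsilon\) in \(u_D+H^1_0\), where \(\beta_\varepsilon=(u_\varepsilon-\Pi_Ku_\varepsilon)/\varepsilon\) and \(\Pi_K\) is the nearest-point projection.
Since \(\mathrm{id}-\Pi_K\) is monotone, testing with \(\beta_\varepsilon\in H^1_0\) gives \(\|\beta_\varepsilon\|_{L^2}\leq\|f\|_{L^2}\).
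Along a subsequence, \(u_\varepsilon\) converges strongly in \(L^2\) to an admissible function and \(\beta_\varepsilon\) converges weakly.
The inequalities \(\beta_\varepsilon\cdot(z-u_\varepsilon)\leq0\), \(z\in K\), pass to the limit and give \eqref{eq:inclusion}.

Thus \(u_f\in H^2_{\mathrm{loc}}\).
On \(A_F(f)\) the function \(P_F^\perp u_f\) is constant, so \(\Delta u_f\in L_F\) a.e.\ there, while \(\lambda_f\perp L_F\).
Hence \(\Delta u_f=P_Ff\), which is bounded.
Finally, monotonicity of the normal cone and Kato's inequality give \(\Delta|u_f-u_g|\geq-|f-g|\).
Comparison with a multiple of \(\zeta\) proves the case \(r=\infty\), and testing with \(\zeta\) proves the case \(r=1\).
\end{proof}

\begin{example}[No order is preserved]
\label{ex:no-order}
Let \(K\subset\R^3\) be the cone defined by three normals with \(a_i\cdot a_j=1/2\) for \(i\neq j\), and let \(P_i\) project onto \(a_i^\perp\).
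Suppose that a closed pointed convex cone \(\mathcal C\) with nonempty interior satisfies, for all boundary data,
\[
g-f\in\mathcal C\text{ in }\Omega
\quad\Longrightarrow\quad
u_f-u_g\in\mathcal C\text{ in }\Omega.
\]
Take a constant boundary datum in the relative interior of the \(i\)th facet, \(f=a_i\), and \(g=a_i+\varepsilon y\) with \(y\in\mathcal C\).
For small \(\varepsilon>0\), \eqref{eq:inclusion} shows that \(u_f-u_g=\varepsilon\zeta P_iy\).
So every \(P_i\) preserves \(\mathcal C\).
By the Perron--Frobenius theorem for cones, the spectral radius of \(P_3P_2P_1\) is then an eigenvalue.
This is false: the characteristic polynomial is \(t(t^2-\frac58t+\frac18)\), whose nonzero roots are not real.
\end{example}

\subsection{An estimate in \texorpdfstring{\(L^1\)}{L1}}

Let \(\mathcal L\) consist of \(\{0\}\) and all subspaces \(\bigcap_{i\in I}a_i^\perp\), \(I\subset\mathcal I\).
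By Lemma~\ref{lem:norm}, there are a norm \(\Nn\) on \(\R^m\) and a constant \(C_0\) such that
\begin{equation}
|y|\leq\Nn(y)\leq C_0|y|,
\qquad
\Nn(P_Ly)+|y-P_Ly|\leq\Nn(y)\quad(L\in\mathcal L),
\label{eq:norm}
\end{equation}
where \(P_L\) is the orthogonal projection onto \(L\).
Set \(C_K=C_0+1\).

\begin{lemma}[The norm controls normal vectors]
\label{lem:accretive}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \(z\in L\in\mathcal L\) and \(\eta\perp L\), then \(\Nn'(z;\eta)\geq|\eta|\).
\item If \(\lambda_j\in\Nor_K(z_j)\) for \(j=1,2\), then \(\Nn'(z_1-z_2;\lambda_1-\lambda_2)\geq|\lambda_1-\lambda_2|\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:norm} to \(y=z+t\eta\).
For (b), put \(z=z_1-z_2\).
The description of the normal cone gives \(\lambda_1-\lambda_2=\sum_ic_ia_i\) with \(c_i(a_i\cdot z)\geq0\).
Let \(\eta\) be the sum of the terms with \(a_i\cdot z=0\).
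By (a), some \(\omega\in\partial\Nn(z)\) satisfies \(\omega\cdot\eta\geq|\eta|\).
For each remaining index,
\[
\Nn(z)-(a_i\cdot z)(\omega\cdot a_i)
\leq\Nn\bigl(z-(a_i\cdot z)a_i\bigr)
\leq\Nn(z)-|a_i\cdot z|.
\]
Hence \(\omega\cdot c_ia_i\geq|c_i|\), and summation proves (b).
\end{proof}

\begin{theorem}[\(L^1\) stability of the Laplacian]
\label{thm:L1}
For bounded forcings \(f\) and \(g\),
\begin{equation}
\|\Delta u_f-\Delta u_g\|_{L^1(\Omega)}\leq C_K\|f-g\|_{L^1(\Omega)}.
\label{eq:L1}
\end{equation}
If \(f\) is Lipschitz, then \(\Delta u_f\in BV_{\mathrm{loc}}(\Omega)\), with local bounds that are uniform over bounded sets of Lipschitz forcings.
\end{theorem}

\begin{proof}
Let \(z=u_f-u_g\), so that \(\Delta z=f-g+\lambda_f-\lambda_g\).
Kato's inequality and Lemma~\ref{lem:accretive}(b) give
\begin{equation}
\Delta\Nn(z)\geq|\lambda_f-\lambda_g|-C_0|f-g|\geq|\Delta z|-C_K|f-g|.
\label{eq:diff-ineq}
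\end{equation}
Lemma~\ref{lem:integrate} yields \eqref{eq:L1}.
The derivation of \eqref{eq:diff-ineq} is local, so it also applies to \(z=u_f(\cdot+y)-u_f\).
For \(0\leq\varphi\in C_c^\infty(\Omega)\) and small \(y\),
\[
\int\varphi|\Delta z|\dd x
\leq C_K\int\varphi|f(\cdot+y)-f|\dd x+C_0\int|z||\Delta\varphi|\dd x
\leq C|y|.
\]
This is the asserted bound on the variation.
\end{proof}

\subsection{Wasserstein stability of the regimes}

Let \(X(f,g)\) be the set where \(F(u_f)\neq F(u_g)\).
For \(x\in A_F(f)\), define the margin
\[
\delta_f(x)=\min_{G\neq F}\bigl(|P_Gf(x)-P_Ff(x)|+\dist(u_f(x),G)\bigr),
\]
where \(G\) ranges over faces.
Disjoint faces are at positive distance.
So the margin has a positive lower bound whenever \(|P_Ff-P_Gf|\) has one for all distinct faces that meet.

\begin{corollary}[Stability in volume]
\label{cor:volume}
For bounded forcings,
\begin{equation}
\int_{X(f,g)}\delta_f\dd x\leq C(K,\Omega)\|f-g\|_{L^1}.
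\label{eq:margin}
\end{equation}
Under Assumption~\ref{ass:types}, if \(\delta_{f_\mu}\geq\kappa>0\), then \(|X(f_\mu,f_\nu)|\leq C\kappa^{-1}L_\varrho W_1(\mu,\nu)\) for every law \(\nu\).
\end{corollary}

\begin{proof}
On \(X(f,g)\), choose \(G=F(u_g(x))\).
Then \(\delta_f\leq|\Delta u_f-\Delta u_g|+|f-g|+|u_f-u_g|\) a.e.
Integrate and use \eqref{eq:policy}, \eqref{eq:L1}, and \eqref{eq:W1}.
\end{proof}

\section{Local obstacle structure}
\label{sec:local}

In this section \(f\) is Lipschitz and \(u=u_f\).

\subsection{Blow-ups and reduction to one edge}

Fix \(x_0\in\Omega\), and write
\[
F=F(u(x_0)),\qquad T=T_F,\qquad f_0=P_F^\perp f(x_0),\qquad
\bar u_g=P_F^\perp\bigl(u_g-u(x_0)\bigr),\qquad \bar u=\bar u_f.
\]
For \(i\in I(F)\) we have \(a_i\cdot\bar u_g=s_i(u_g)\), so \(\bar u_g\) takes values in \(T\).
Wherever the constraints outside \(I(F)\) are inactive for \(u_g\),
\begin{equation}
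\Delta\bar u_g-P_F^\perp g=\lambda_g\in\Nor_T(\bar u_g),
\qquad P_F\Delta u_g=P_Fg.
\label{eq:local}
\end{equation}
For \(g=f\) this holds near \(x_0\).
Every vector normal to the cone \(T\) has nonpositive scalar product with all of \(T\).

For \(i\in I(F)\), the function \(s_i(u)\) is nonnegative, vanishes at \(x_0\), and has bounded Laplacian.
The corresponding normals span \(L_F^\perp\), so Harnack's inequality gives \(|\bar u(x)|\leq C\|f\|_\infty|x-x_0|^2\) near \(x_0\).
The rescalings \(r^{-2}\bar u(x_0+r\,\cdot)\) are therefore precompact in \(C^1_{\mathrm{loc}}(\R^d)\) as \(r\downarrow0\).
We call their limits \emph{blow-ups}.
Passing to the limit in \eqref{eq:local}, every blow-up \(U:\R^d\to T\) satisfies
\begin{equation}
\Delta U-f_0\in\Nor_T(U)\ \text{a.e.},
\qquad U(0)=0,
\qquad \|U\|_{C^{1,1/2}(B_2)}\leq C(d,K)\|f\|_\infty.
\label{eq:blowup}
\end{equation}

We use Caffarelli's nondegeneracy argument \cite{Caffarelli98} in the following form.
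If \(\delta\geq0\) is continuous, \(\Delta\delta\geq\kappa>0\) in \(\{\delta>0\}\), and \(\delta(x_1)>0\), then
\begin{equation}
\max_{\partial B_r(x_1)}\delta>\frac{\kappa r^2}{2d}.
\label{eq:ND}
\end{equation}
It follows from the maximum principle for \(\delta-\kappa|x-x_1|^2/(2d)\) in \(\{\delta>0\}\cap B_r(x_1)\).

\begin{lemma}[Reduction to one edge]
\label{lem:reduction}
Let \(G\) be \(\{0\}\) or an extreme ray of \(T\), and let \(Q\) be the orthogonal projection onto \(G^\perp\).
Suppose that
\begin{equation}
f_0\cdot y>0\quad\text{and}\quad f_0\cdot Qy>0\qquad(y\in T\setminus G),
\label{eq:strict}
\end{equation}
and that some blow-up takes values in \(G\).
Then there is a ball \(B\) centered at \(x_0\) such that, whenever \(\|g-f\|_\infty\) is small, the constraints outside \(I(F)\) are inactive for \(u_g\) in \(B\) and \(\bar u_g\in G\) in \(B\).
\end{lemma}

\begin{proof}
Let \(\Pi\) be the nearest-point projection onto \(G\).
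The vector \(y-\Pi y\) equals \(y\) or \(Qy\), and \(\{y-\Pi y:y\in T\}\) is a finite union of polyhedral cones, hence closed.
So \eqref{eq:strict} provides \(\kappa>0\) with \(f_0\cdot(y-\Pi y)\geq2\kappa|y-\Pi y|\) on \(T\).

Choose \(r\) such that, on \(\overline B_{2r}(x_0)\), the constraints outside \(I(F)\) are inactive, \(|f-f(x_0)|<\kappa\), and \(\dist(\bar u,G)<\kappa r^2/(2d)\).
By \eqref{eq:policy}, these three properties persist for \(g\) near \(f\).
Put \(\delta=\dist(\bar u_g,G)\).
Since \(\Pi\bar u_g\in T\), we have \(\lambda_g\cdot(\bar u_g-\Pi\bar u_g)\geq0\).
Kato's inequality gives
\[
\Delta\delta\geq\frac{\bar u_g-\Pi\bar u_g}{\delta}\cdot(g+\lambda_g)\geq\kappa
\quad\text{in }\{\delta>0\}\cap B_{2r}(x_0).
\]
By \eqref{eq:ND}, \(\delta\) vanishes in \(B_r(x_0)\).
\end{proof}

Call a point \(x_0\in D_f\) of a smooth forcing \emph{transversal} if the vectors \(e\in\Ed\) with \(e\cdot f(x_0)=0\) are all parallel and satisfy \(\nabla(e\cdot f)(x_0)\neq0\).

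\begin{lemma}[Blow-ups do not vanish]
\label{lem:nonzero}
Let \(U\) be a blow-up at \(x_0\in\Gamma_f\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \(|e\cdot f(x_0)|\geq\kappa>0\) for all \(e\in\Ed\), then \(\sup_{B_1}|U|\geq\kappa/(4d)\).
\item If \(f\) is smooth and \(x_0\) is a transversal point of \(D_f\), then \(U\not\equiv0\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If an edge \(e\) of \(T\) has \(e\cdot f_0\leq-\kappa\), then \(\Delta(e\cdot U)\leq-\kappa\).
The mean of \(e\cdot U\) on \(\partial B_1\) is then at most \(-\kappa/(2d)\).
Otherwise every edge has \(e\cdot f_0\geq\kappa\), so \(f_0\cdot y\geq\kappa|y|\) on \(T\).
Hence \(\Delta|\bar u|\geq\kappa/2\) in \(\{\bar u\neq0\}\) near \(x_0\).
Since \(x_0\in\Gamma_f\), it lies in the closure of this set, and \eqref{eq:ND} gives the bound.

(b) Suppose \(U\equiv0\).
By \eqref{eq:blowup}, \(f_0\cdot y\geq0\) on \(T\).
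The face \(G=T\cap f_0^\perp\) is generated by edges orthogonal to \(f(x_0)\), so it is \(\{0\}\) or a single ray.
Condition \eqref{eq:strict} holds, and Lemma~\ref{lem:reduction} gives \(\bar u\in G\) near \(x_0\).
The case \(G=\{0\}\) contradicts \(x_0\in\Gamma_f\).

Thus \(\bar u=we\), where \(e\cdot f(x_0)=0\), \(w\geq0\), and \(\Delta w\leq e\cdot f\).
By transversality, \(x_0\) lies on the boundary of a small ball in which \(e\cdot f<0\).
There \(w\) is strictly superharmonic and hence positive.
Hopf's lemma gives \(\nabla w(x_0)\neq0\), which is impossible at a minimum of a \(C^1\) function.
\end{proof}

We need one result from the scalar theory \cite{Caffarelli77,Caffarelli98,Blank,KN}.
Let \(w\geq0\) solve \(\Delta w=a\chi_{\{w>0\}}\), with \(a\) smooth and positive.
If some quadratic blow-up at \(x_0\) is \(\frac12a(x_0)(x\cdot\nn)_+^2\) for a unit vector \(\nn\), then \(\{w>0\}\) is a \(C^\infty\) domain near \(x_0\), and \(w\) is smooth up to its boundary.

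\begin{proposition}[Criterion for a simple regular point]
\label{prop:criterion}
Let \(f\) be smooth and \(x_0\in\Gamma_f\setminus D_f\).
Then \(x_0\) is simple regular if and only if some blow-up has the form
\begin{equation}
U(x)=\tfrac12(e\cdot f_0)(x\cdot\nn)_+^2\,e,
\label{eq:halfspace}
\end{equation}
where \(|\nn|=1\), \(e\) is an edge of \(T\), and \(e\cdot f_0>0\).
In that case \eqref{eq:strict} holds for \(G=[0,\infty)e\).
\end{proposition}

\begin{proof}
At a simple regular point, boundary Schauder estimates give \eqref{eq:halfspace}.
Conversely, assume \eqref{eq:halfspace}, and let \(H\) be the face determined by \(e\).
On the half-space where \(U=0\), \eqref{eq:blowup} gives \(f_0\cdot y\geq0\) for \(y\in T\).
On the other half-space it gives \(f_0\cdot y\geq0\) for \(y\in QT=T_H\).
No edge of \(T\) or \(T_H\) is orthogonal to \(f(x_0)\), so both inequalities are strict for \(y\neq0\).
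This is \eqref{eq:strict}.
By Lemma~\ref{lem:reduction}, \(\bar u=we\) near \(x_0\), and \eqref{eq:local} gives \(\Delta w=(e\cdot f)\chi_{\{w>0\}}\).
The scalar theorem completes the proof.
\end{proof}

\subsection{Measures that detect the free boundary}

For a positive Radon measure \(\tau\), let
\[
\dens(\tau,x)=\limsup_{r\downarrow0}r^{1-d}\tau(B_r(x)).
\]
The density theorem \cite[Theorem~2.56]{AFP} states that, for Borel sets \(E\) and \(t>0\),
\begin{equation}
t\,\Hs^{d-1}(E)\leq C_d\,\tau(E)
\quad\text{if }\dens(\tau,\cdot)\geq t\text{ on }E.
\label{eq:density}
\end{equation}
For a nonempty set \(I\subset\mathcal I\) and \(1\leq k\leq d\), define
\[
q_{I,k}=\min_{i\in I}|a_i\cdot\partial_ku|.
\]

\begin{lemma}[Density from a blow-up]
\label{lem:q}
The function \(q_{I,k}\) is continuous, belongs to \(H^1_{\mathrm{loc}}\), and vanishes wherever a constraint in \(I\) is active.
Its Laplacian is a Radon measure.
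If \(I\subset I(F)\) and \(U\) is a blow-up at \(x_0\in A_F(f)\), then
\begin{equation}
\int_{B_2}\min_{i\in I}|a_i\cdot\partial_kU|\dd x\leq C_d\dens(|\Delta q_{I,k}|,x_0).
\label{eq:q-density}
\end{equation}
\end{lemma}

\begin{proof}
The regularity follows from Proposition~\ref{prop:basic}.
The gradient of \(s_i(u)\geq0\) vanishes on its zero set, which gives the vanishing property.
By Theorem~\ref{thm:L1}, \(\Delta\partial_ku\) is a Radon measure.
The identity
\[
\min_{i\in I}|a_i\cdot y|=\sum_{i\in I}|a_i\cdot y|-\max_{j\in I}\sum_{i\in I\setminus\{j\}}|a_i\cdot y|
\]
expresses \(q=q_{I,k}\) as a difference of convex Lipschitz functions of \(\partial_ku\).
So \(\Delta q\) is a Radon measure by Lemma~\ref{lem:kato}.

We may assume that the density in \eqref{eq:q-density} is finite.
Since \(q(x_0)=0\), the mean of \(q\) on \(\partial B_r(x_0)\) equals
\[
\int_0^r\frac{\Delta q(B_s(x_0))}{\Hs^{d-1}(\partial B_s)}\dd s
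\leq C_dr\bigl(\dens(|\Delta q|,x_0)+o(1)\bigr).
\]
Along the blow-up sequence, \(r^{-1}q(x_0+r\,\cdot)\) converges locally uniformly to the integrand in \eqref{eq:q-density}.
Integration over the radii proves the estimate.
\end{proof}

\begin{theorem}[Finite surface measure]
\label{thm:measure}
If \(f\) is Lipschitz, then \(\Hs^{d-1}(\Gamma_f\cap E)<\infty\) for every compact set \(E\subset\Omega\setminus D_f\).
\end{theorem}

\begin{proof}
Lemma~\ref{lem:nonzero}(a) applies with one constant \(\kappa\) on \(\Gamma_f\cap E\).
A blow-up at a point of this set therefore has \(|a_i\cdot\partial_kU|\geq c\) somewhere in \(B_1\), for some \(i\in I(F)\) and some \(k\).
The H\"older bound in \eqref{eq:blowup} and \eqref{eq:q-density} show that the Radon measure \(\sum_{i,k}|\Delta q_{\{i\},k}|\) has density bounded below by a positive constant on \(\Gamma_f\cap E\).
Now apply \eqref{eq:density}.
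\end{proof}

\section{Generic regularity of the free boundary}
\label{sec:generic}

\subsection{Typical forcings}

We first isolate the properties that randomness supplies.
For a smooth forcing \(f\), let \(S_f\) be the approximate jump set of the \(BV_{\mathrm{loc}}\) function \(\Delta u_f\).
At a point of \(S_f\), the rescalings of \(\Delta u_f\) converge in \(L^1_{\mathrm{loc}}\) to two different constants on complementary half-spaces.
Their difference, for a fixed Borel orientation, is denoted by \([\Delta u_f]\).
Singular parts of measures are taken with respect to Lebesgue measure.

\begin{definition}[Typical forcing]
\label{def:typical}
A smooth forcing \(f\) is \emph{typical} if there is a countable \(\mathbb Q\)-vector space \(\hh\) of smooth forcings, dense in \(C(\overline\Omega;\R^m)\), such that the following hold.
\begin{enumerate}[label=(T\arabic*)]
\item Zero is a regular value of \(e\cdot f\) in \(\Omega\) for every \(e\in\Ed\), and \(\Hs^{d-1}\)-almost every point of \(D_f\) is transversal.
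\item For every \(h\in\hh\), the two-sided limit \(v_h=\lim_{t\to0}(u_{f+th}-u_f)/t\) exists in \(H^1_0\).
\item For every \(h\in\hh\), the singular part of \(\Delta v_h\) coincides, outside an \(\Hs^{d-1}\)-null Borel set \(Z_h\), with
\[
V_h\,[\Delta u_f]\,\Hs^{d-1}|_{S_f}
\]
for a scalar Borel function \(V_h\).
Moreover, \(|V_h|\,|\nabla(e\cdot f)|\leq|h|\) on \(S_f\cap\{e\cdot f=0\}\) for every \(e\in\Ed\).
\end{enumerate}
\end{definition}

Condition (T3) is meaningful because \eqref{eq:L1} makes \(\Delta v_h\) a finite measure.
It says that an interface moves with a single normal velocity \(V_h\), without splitting to first order.

\begin{proposition}[Diffuse forcings are typical]
\label{prop:typical}
A diffuse forcing is almost surely typical, with \(\hh\) the rational span of \(h_1,h_2,\dots\).
\end{proposition}

\begin{proof}
\emph{Step 1: transversality.}
By density, there is \(n\) such that \(h_1(x),\dots,h_n(x)\) span \(\R^m\) at every \(x\).
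Condition on the coefficients with index greater than \(n\).
The map \((x,\xi_1,\dots,\xi_n)\mapsto f(x)\) is a submersion.
By the parametric transversality theorem, \(f\) is almost surely transverse to each \(e^\perp\), and to each \(e^\perp\cap(e')^\perp\) with \(e,e'\in\Ed\) not parallel.
The preimages of the latter subspaces have codimension two, which gives (T1).

\emph{Step 2: lines of forcings.}
Fix smooth \(f\) and \(h\), and put \(f_t=f+th\).
We show that \(f_t\) satisfies (T2) and (T3) in the direction \(h\) for almost every \(t\).
The curve \(t\mapsto u_{f_t}-u_D\) is Lipschitz in the Hilbert space \(H^1_0\), so it has a derivative \(v^t\) for almost every \(t\).

By Theorem~\ref{thm:L1}, the function \(p(x,t)=\Delta u_{f_t}(x)\) belongs to \(BV_{\mathrm{loc}}(\Omega\times\R)\).
At each point of approximate continuity, its approximate limit is one of the finitely many vectors \(P_Ff_t(x)\).
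The Cantor part of the derivative of a \(BV\) function vanishes on each level set of the approximate limit \cite[Proposition~3.92]{AFP}.
Applying this to the functions \(p-P_Ff_t\), we see that \(Dp\) has no Cantor part.
Its singular part is therefore
\[
[p]\otimes(\nn_x,\nn_t)\,\Hs^d|_{\mathcal S},
\]
where \(\mathcal S\) is the countably rectifiable jump set and \((\nn_x,\nn_t)\) is its unit normal.

Write \(\mathcal S_t\) for the slices of \(\mathcal S\).
The coarea formula \cite[Theorem~2.93]{AFP} reads
\[
|\nn_x|\,\Hs^d|_{\mathcal S}=\int_\R\Hs^{d-1}|_{\mathcal S_t}\dd t.
\]
In particular, almost every slice of \(\mathcal S^0=\mathcal S\cap\{\nn_x=0\}\) is \(\Hs^{d-1}\)-null.
We also have \(D_xp=\int Dp(\cdot,t)\dd t\) and \(D_tp=\int\Delta v^t\dd t\).
By uniqueness of disintegration, for almost every \(t\) the singular part of \(Dp(\cdot,t)\), and the singular part of \(\Delta v^t\) outside \(\mathcal S^0_t\), are respectively
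\[
[p]\otimes\frac{\nn_x}{|\nn_x|}\,\Hs^{d-1}|_{\mathcal S_t}
\qquad\text{and}\qquad
\frac{\nn_t}{|\nn_x|}\,[p]\,\Hs^{d-1}|_{\mathcal S_t}.
\]
The first formula identifies \(\mathcal S_t\) with \(S_{f_t}\) and \([p]\) with \(\pm[\Delta u_{f_t}]\), up to an \(\Hs^{d-1}\)-null set.
The second is then the representation in (T3), with \(|V_h|=|\nn_t|/|\nn_x|\).

Where \(\nabla_x(e\cdot f_t)\neq0\), the set \(\{(x,t):e\cdot f_t(x)=0\}\) is a smooth hypersurface with normal \((\nabla_x(e\cdot f_t),e\cdot h)\).
Two rectifiable sets have the same tangent plane almost everywhere on their intersection.
This gives the bound on \(V_h\), after modifying \(V_h\) on a null set.

\emph{Step 3: Fubini's theorem.}
For fixed \(h\), condition (T2) is Borel in \(f\).
In (T3) one may always take \(Z_h=\{\dens(|\Delta v_h|,\cdot)=\infty\}\).
Indeed, this set is \(\Hs^{d-1}\)-null, and on its complement \(|\Delta v_h|\) does not charge \(\Hs^{d-1}\)-null sets.
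With this choice, (T3) is an absolute continuity relation between the singular parts of \(\Delta v_h\) and \(D\Delta u_f\), together with pointwise conditions on their Radon--Nikodym derivatives.
Densities and Radon--Nikodym derivatives are limits of ratios computed on balls, hence jointly Borel in \((f,x)\).
So (T3) is Borel in \(f\) as well.

Now let \(h=\sum_{j\leq n}c_jh_j\neq0\), for any \(n\), and condition on the later coefficients.
By Step~2, the exceptional set of vectors \((\xi_1,\dots,\xi_n)\) meets every line of direction \(c\) in a null set.
It is therefore Lebesgue null and has probability zero.
Since \(\hh\) is countable, the proof is complete.
\end{proof}

\subsection{The linearized problem}

Fix a typical forcing \(f\), and write \(u=u_f\), \(A_F=A_F(f)\), and \(Z=\bigcup_{h\in\hh}Z_h\).
For \(x\in A_F\), put \(L(x)=L_F\) and \(P(x)=P_F\).
The open set
\[
O_F=\{x\in\Omega:s_i(u(x))>0\text{ for all }i\notin I(F)\}
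\]
contains \(A_F\).
Sobolev functions are identified with their quasicontinuous representatives.
Let \(\Wl\) be the vector space of all \(z\in H^1_0(\Omega;\R^m)\) such that \(\Delta z\) is a finite measure and \(z(x)\in L(x)\) quasi-everywhere.

\begin{lemma}[Linear estimates]
\label{lem:linear}
For \(z\in\Wl\) and \(0\leq\varphi\in C_c^\infty(\Omega)\),
\begin{align}
|\Delta z|(\Omega)&\leq C_K|P\Delta z|(\Omega),
\label{eq:lin-global}\\
\int\varphi\dd|\Delta z|&\leq C_K\int\varphi\dd|P\Delta z|+C_0\int|z||\Delta\varphi|\dd x.
\label{eq:lin-local}
\end{align}
For \(h,h'\in\hh\), we have \(v_h\in\Wl\) and
\begin{equation}
\begin{gathered}
P_F(\Delta v_h-h)=0\quad\text{in }O_F\text{ for every face }F,\\
|\Delta v_h|(\Omega)\leq C_K\|h\|_{L^1},
\qquad
\|v_h-v_{h'}\|_{H^1_0}\leq C\|h-h'\|_{H^{-1}}.
\end{gathered}
\label{eq:vh}
\end{equation}
\end{lemma}

\begin{proof}
Write \(\Delta z=\sigma|\Delta z|\) with \(|\sigma|=1\).
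The measure \(|\Delta z|\) does not charge sets of zero capacity, so \(z(x)\in L(x)\) at \(|\Delta z|\)-almost every point.
Lemma~\ref{lem:accretive}(a) gives
\[
\Nn'(z;\sigma)\geq|\sigma-P\sigma|-C_0|P\sigma|\geq1-C_K|P\sigma|.
\]
By Lemma~\ref{lem:kato}, \(\Delta\Nn(z)\geq|\Delta z|-C_K|P\Delta z|\).
Testing with \(\varphi\) proves \eqref{eq:lin-local}, and Lemma~\ref{lem:integrate} proves \eqref{eq:lin-global}.

The two inequalities in \eqref{eq:vh} follow from \eqref{eq:L1} and \eqref{eq:policy}.
Where \(s_i(u)=0\), we have \(a_i\cdot(u_{f+th}-u)\geq0\).
The difference quotients converge quasi-everywhere along a sequence \(t\downarrow0\) and along a sequence \(t\uparrow0\).
Hence \(a_i\cdot v_h=0\) quasi-everywhere on \(\{s_i(u)=0\}\), and \(v_h\in\Wl\).
Finally, on a compact subset of \(O_F\) the constraints outside \(I(F)\) stay inactive for small \(t\).
There \(P_F\Delta u_{f+th}=P_F(f+th)\), and differentiation gives the equation in \eqref{eq:vh}.
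\end{proof}

Define a Borel field of subspaces by
\[
J(x)=
\begin{cases}
\R\,[\Delta u](x),&x\in S_f\setminus D_f,\\
\{0\},&\text{otherwise}.
\end{cases}
\]
The next proposition is the central step.
It transfers the restriction (T3) from the fields \(v_h\) to general elements of \(\Wl\), by an approximation of Runge type.

\begin{proposition}[Concentration in one direction]
\label{prop:direction}
Let \(\psi\in\Wl\) have compact support.
Let \(E\subset\Omega\setminus Z\) be a compact set of zero Lebesgue measure with \(|P\Delta\psi|(E)=0\).
Then
\[
\frac{\mathrm d\Delta\psi}{\mathrm d|\Delta\psi|}(x)\in J(x)
\quad\text{for }|\Delta\psi|\text{-almost every }x\in E.
\]
\end{proposition}

\begin{proof}
We claim that for every \(\varepsilon>0\) there is \(h\in\hh\) with
\begin{equation}
\sup_E|h|<\varepsilon,
\qquad
|\Delta\psi-\Delta v_h|(E)<\varepsilon.
\label{eq:runge}
\end{equation}
Choose \(\eta\in C_c^\infty(\Omega)\), with \(0\leq\eta\leq1\) and \(\eta=1\) near \(E\), such that
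\[
C_K\int\eta\dd|P\Delta\psi|<\frac\varepsilon2.
\]
The finite measure \(\Xi=(1-\eta)\Delta\psi\) belongs to \(H^{-1}\) and has compact support in \(\Omega\setminus E\).
Mollify it, and approximate the mollifications uniformly by elements of \(\hh\).
This produces \(h^n\in\hh\) that are bounded in \(L^1\) and converge to \(\Xi\) in \(H^{-1}\).
They converge uniformly to zero on a neighborhood \(O\) of \(E\) on which \(\Xi\) vanishes.

By \eqref{eq:vh}, the fields \(v_{h^n}\) converge in \(H^1_0\) to some \(v\) whose Laplacian is a finite measure.
A subsequence converges quasi-everywhere, so \(v\in\Wl\).
Moreover, \(P_F(\Delta v-\Xi)=0\) in \(O_F\) for every \(F\).
Restricting these identities to the sets \(A_F\), which partition \(\Omega\), gives \(P\Delta v=P\Xi\).
Thus \(P\Delta(\psi-v)=\eta P\Delta\psi\), and \eqref{eq:lin-global} yields
\[
|\Delta\psi-\Delta v|(\Omega)<\frac\varepsilon2.
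\]
Take \(0\leq\varphi\in C_c^\infty(O)\) with \(\varphi=1\) on \(E\).
By \eqref{eq:lin-local},
\[
|\Delta v-\Delta v_{h^n}|(E)
\leq C_K\int\varphi|h^n|\dd x+C_0\int|v-v_{h^n}||\Delta\varphi|\dd x
\longrightarrow0.
\]
This proves \eqref{eq:runge}.

Since \(E\) is Lebesgue null and disjoint from \(Z\), (T3) describes the whole restriction of \(\Delta v_h\) to \(E\).
On \(E\setminus D_f\), the component of \(\Delta v_h\) orthogonal to \(J(x)\) vanishes.
By \eqref{eq:runge}, the same holds for \(\Delta\psi\).
By (T1), each compact set \(E\cap\{e\cdot f=0\}\) has finite \(\Hs^{d-1}\) measure, and \(|\nabla(e\cdot f)|\) has a positive lower bound on it.
The bound on \(V_h\) therefore gives \(|\Delta v_h|(E\cap D_f)\leq C\sup_E|h|\), with \(C\) independent of \(h\).
By \eqref{eq:runge}, \(|\Delta\psi|(E\cap D_f)=0\).
\end{proof}

\subsection{The regularity theorem}

\begin{theorem}[Generic partial regularity]
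\label{thm:main}
Let \(d,m\geq1\), and let \(K\subset\R^m\) be any nonempty convex polyhedron.
If \(f\) is typical, then the set \(\Sigma_f\) of points of \(\Gamma_f\) that are not simple regular is closed in \(\Omega\), and
\[
\Hs^{d-1}(\Sigma_f)=0.
\]
In particular, this holds almost surely for every diffuse forcing.
\end{theorem}

\begin{proof}
The set \(\Sigma_f\) is closed because simple regular points are relatively open in \(\Gamma_f\).
The last assertion follows from Proposition~\ref{prop:typical}.

\emph{Step 1: test fields.}
For a face \(F\), a nonempty set \(I\subset I(F)\), and \(1\leq k\leq d\), define
\begin{align*}
Y_{F,I,k}&=\{x\in A_F\setminus Z:\dens(|\Delta q_{I,k}|,x)>0\},\\
M_{F,I}&=\{y\in L_F^\perp:a_i\cdot y=0\text{ for }i\in I(F)\setminus I\}.
\end{align*}
We claim that
\begin{equation}
M_{F,I}\subset J(x)\quad\text{for }\Hs^{d-1}\text{-almost every }x\in Y_{F,I,k}.
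\label{eq:key}
\end{equation}
Write \(q=q_{I,k}\) and \(Y=Y_{F,I,k}\).
By \eqref{eq:density}, \(Y\) has \(\sigma\)-finite \(\Hs^{d-1}\) measure, and every \(|\Delta q|\)-null subset of \(Y\) is \(\Hs^{d-1}\)-null.
In particular, \(Y\) is Lebesgue null.

Let \(0\neq y\in M_{F,I}\), let \(E\subset Y\) be compact, and choose \(\varphi\in C_c^\infty(O_F)\) equal to one near \(E\).
Set
\[
\psi=\varphi\,q\,y.
\]
By Lemma~\ref{lem:q}, \(\psi\in H^1_0\) and \(\Delta\psi\) is a finite measure.
At a point \(x\in O_F\), all active constraints belong to \(I(F)\).
If one of them belongs to \(I\), then \(q(x)=0\); if none does, then \(y\in L(x)\).
Hence \(\psi\in\Wl\).

On \(E\) we have \(\Delta\psi=y\Delta q\) and \(Py=P_Fy=0\).
Proposition~\ref{prop:direction} shows that \(y\in J(x)\) for \(|\Delta q|\)-almost every \(x\in E\).
By inner regularity, this holds \(|\Delta q|\)-almost everywhere on \(Y\), and hence \(\Hs^{d-1}\)-almost everywhere on \(Y\).
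Letting \(y\) run through a basis proves \eqref{eq:key}.

Let \(Z'\) be the union of \(Z\), the finitely many exceptional sets in \eqref{eq:key}, and the nontransversal points of \(D_f\).
It is \(\Hs^{d-1}\)-null.
We show that every \(x_0\in\Gamma_f\setminus Z'\) is simple regular.

\emph{Step 2: blow-ups lie on one edge.}
Use the notation of Section~\ref{sec:local}, and let \(U\) be a blow-up at \(x_0\).
By Lemma~\ref{lem:nonzero}, \(U\not\equiv0\).
Let \(y=\partial_kU(x_1)\) be any nonzero value of a partial derivative, and put
\[
I=\{i\in I(F):a_i\cdot y\neq0\}.
\]
This set is nonempty because \(y\in L_F^\perp\).
The integrand in \eqref{eq:q-density} is positive near \(x_1\).
Quadratic rescalings of \(U\) are again blow-ups, so \eqref{eq:q-density} gives \(x_0\in Y_{F,I,k}\) whether or not \(x_1\in B_2\).
By \eqref{eq:key},
\[
y\in M_{F,I}\subset J(x_0).
\]

It follows that \(J(x_0)\) is a line, so \(x_0\in S_f\setminus D_f\).
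All partial derivatives of \(U\) take values in this line, and \(U(0)=0\).
Since \(T\) contains no line, \(U=We\) for a function \(W\geq0\) and a unit vector \(e\in T\) parallel to \(y\).
Moreover, \(I(F)\setminus I\) is exactly the set of constraints of \(T\) active at \(e\).
So \(M_{F,I}\) is the span of the smallest face of \(T\) containing \(e\).
It is one-dimensional, and hence \(e\) is an edge.

\emph{Step 3: the profile is a half-space solution.}
By \eqref{eq:blowup}, \(\Delta W=(e\cdot f_0)\chi_{\{W>0\}}\).
The point \(x_0\) is a jump point of \(\Delta u\), while \(P_F\Delta u=P_Ff\) is continuous near \(x_0\).
Hence \(\Delta W\) takes two different constant values on complementary half-spaces.
Thus \(e\cdot f_0\neq0\), and \(\{W>0\}=\{x\cdot\nn>0\}\) up to a null set, for some unit vector \(\nn\).

The function \(W-\frac12(e\cdot f_0)(x\cdot\nn)_+^2\) is harmonic in \(\R^d\) and vanishes on a half-space, so it is zero.
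Since \(W\geq0\), we have \(e\cdot f_0>0\).
Therefore \(U\) has the form \eqref{eq:halfspace}, and Proposition~\ref{prop:criterion} shows that \(x_0\) is simple regular.
\end{proof}

When the types are sufficiently varied, the randomization can be applied to the population itself.

\begin{corollary}[Generic population laws]
\label{cor:laws}
Under Assumption~\ref{ass:types}, suppose that the differences \(\varrho(\cdot,\theta)-\varrho(\cdot,\eta)\) span a dense subspace of \(C(\overline\Omega;\R^m)\).
Let \((\theta_j)\) be dense in \(\Theta\), let \(0<\varepsilon\leq1\), and let the \(\xi_j\) be independent and uniform on \([0,\varepsilon]\).
For any law \(\mu\), the random law
\[
\mu_\xi=\mu+\sum_{j\geq1}2^{-j}\xi_j(\delta_{\theta_j}-\mu)
\]
almost surely has a typical forcing, and \(W_1(\mu_\xi,\mu)\leq\varepsilon\operatorname{diam}\Theta\).
\end{corollary}

\begin{proof}
The forcing of \(\mu_\xi\) is diffuse, with \(h_0=f_\mu\) and \(h_j=2^{-j}(\varrho(\cdot,\theta_j)-f_\mu)\).
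The perturbation moves a total mass of at most \(\varepsilon\).
\end{proof}

\begin{example}[Randomization is necessary]
\label{ex:necessary}
Let \(d\geq2\), \(\Omega=(-1,1)^d\), and \(K=[0,\infty)^2\).
Choose a smooth \(\phi(x')\geq0\), small in \(C^2\), whose zero set in \((-1,1)^{d-1}\) is nowhere dense and has positive measure.
With its own boundary values,
\[
u=\bigl(\tfrac12(x_d)_+^2,\ \tfrac12(x_d-\phi(x'))_+^2\bigr)
\]
is the policy for the smooth forcing \(f=(1,\,1+|\nabla\phi|^2-(x_d-\phi)\Delta\phi)\).
Both components are positive, so \(D_f\) is empty.
The free boundary is the union of the graphs of \(0\) and \(\phi\).
It is not a \(C^1\) hypersurface near any point where these graphs touch, and such points have positive \(\Hs^{d-1}\) measure.
\end{example}

\section{Quantitative free-boundary stability}
\label{sec:stability}

At a simple regular point, the local estimate that \cite[Theorem~8.3]{Huang} derives from an assumed defining function can be proved directly.
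After Lemma~\ref{lem:reduction}, the problem is scalar; compare \cite{Blank,SerfatySerra}.
We use Caffarelli's device of a quadratic correction \cite{Caffarelli98}, which requires no smoothness of the perturbation.

\begin{theorem}[Lipschitz motion of a regular patch]
\label{thm:patch}
Let \(f\) be smooth, and let \(x_0\) be simple regular, with \(F\), \(e\), and \(w\) as in Definition~\ref{def:regular}.
Let \(\nn\) be the unit normal at \(x_0\) pointing into \(\{w>0\}\).
There are \(r,C,\varepsilon_0>0\) with the following property.
If \(\varepsilon=\|g-f\|_\infty\leq\varepsilon_0\), then in \(B_r(x_0)\) the constraints outside \(I(F)\) are inactive for \(u_g\), and \(\bar u_g=w_ge\) with
\begin{equation}
w(x-C\varepsilon\nn)\leq w_g(x)\leq w(x+C\varepsilon\nn).
\label{eq:sandwich}
\end{equation}
In particular, suppose that Assumption~\ref{ass:types} holds, \(f=f_\mu\), and \(W_1(\mu,\nu)\) is small.
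With \(B=B_{r/2}(x_0)\),
\[
\max\Bigl\{\sup_{x\in\Gamma_\nu\cap B}\dist(x,\Gamma_\mu),\
\sup_{x\in\Gamma_\mu\cap B}\dist(x,\Gamma_\nu)\Bigr\}
\leq CL_\varrho W_1(\mu,\nu).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:criterion} and Lemma~\ref{lem:reduction}, for small \(\varepsilon\) the other constraints are inactive and \(\bar u_g=w_ge\) in a fixed ball.
There \(\Delta w_g=(e\cdot g)\chi_{\{w_g>0\}}\) and \(|w_g-w|\leq C_1\varepsilon\).
We may assume that \(e\cdot f\) and \(e\cdot g\) are at least \(\kappa>0\) in this ball.
Put \(\Lambda=2(\operatorname{Lip}f+1)/\kappa\).
On the positive side, \(w\) is comparable to the squared distance to \(\Gamma_f\), and \(\partial_\nn w\) to the distance.
So \(\partial_\nn w\geq\Lambda w\) in \(B_{3r}(x_0)\) for a small \(r\).

Let \(t=C\varepsilon\), with \(C\geq1\) chosen below, and \(\sigma=\Lambda t\).
Take \(\varepsilon_0\) so small that \(t<r/2\) and \(\sigma\leq1\).
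In \(B_{2r}(x_0)\),
\[
w(\cdot+t\nn)\geq(1+\sigma)w,
\qquad
w\geq(1+\sigma)w(\cdot-t\nn).
\]
Let \((w_1,w_2)\) be either \((w(\cdot+t\nn),w_g)\) or \((w_g,w(\cdot-t\nn))\).
In both cases, the forcings of \(w_1\) and \(w_2\) differ by at most \((\operatorname{Lip}f+1)t=\sigma\kappa/2\).
For large \(C\), we also have
\[
(1+\sigma)w_2-w_1\leq2C_1\varepsilon\leq\frac{\sigma\kappa r^2}{4d}
\quad\text{in }B_{2r}(x_0).
\]
If \(x_1\in B_r(x_0)\) and \(w_2(x_1)>0\), the function
\[
(1+\sigma)w_2-w_1-\frac{\sigma\kappa}{4d}|x-x_1|^2
\]
is subharmonic in \(\{w_2>0\}\cap B_r(x_1)\) and nonpositive on the boundary of that set.
Hence \(w_2(x_1)\leq w_1(x_1)\), which proves \eqref{eq:sandwich}.

Near \(x_0\), \(\Gamma_f\) is a graph in the direction \(\nn\).
By \eqref{eq:sandwich}, \(\Gamma_g\) lies between its translates by \(\pm t\nn\), and meets every segment parallel to \(\nn\) that joins them.
The last assertion follows from \eqref{eq:W1}.
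\end{proof}

\section{Empirical measures and inference for the regimes}
\label{sec:empirical}

Throughout this section Assumption~\ref{ass:types} holds.
Let \(\theta_1,\theta_2,\dots\) be independent with law \(\mu\), and let \(\mu_N\) be the empirical law of the first \(N\) observations.

\begin{theorem}[Finite-sample statements]
\label{thm:empirical}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the random forcing \(\varrho(\cdot,\theta_1)\) is diffuse, then almost surely the conclusion of Theorem~\ref{thm:main} holds for \(f_{\mu_N}\) for every \(N\).
\item If \(\delta_{f_\mu}\geq\kappa>0\), then \(\mathbb E|X(f_\mu,f_{\mu_N})|\leq C(K,\Omega)\kappa^{-1}\|\varrho\|_\infty N^{-1/2}\).
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the coefficients of \(f_{\mu_N}\) are averages of independent copies of the \(\xi_j\).
They are independent and have densities, so \(f_{\mu_N}\) is diffuse.
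For (b), the variance of a sample mean gives \(\mathbb E|f_{\mu_N}(x)-f_\mu(x)|\leq\|\varrho\|_\infty N^{-1/2}\) at each \(x\).
Integrate and apply \eqref{eq:margin}.
\end{proof}

Part (a) places no condition on the population free boundary.

\begin{theorem}[Influence function for a regular patch]
\label{thm:clt}
Suppose that \(f=f_\mu\) is typical.
Let \(x_0\) be simple regular, let \(H\) be the face determined by its edge \(e\), and let \(B\) be as in Theorem~\ref{thm:patch}.
The map \(h\mapsto v_h\) extends to a bounded linear operator \(R:H^{-1}\to H^1_0\).
For \(\varphi\in C_c^\infty(B)\), define
\[
\Phi(g)=\int_{A_H(g)}\varphi\dd x,
\qquad
\ell(h)=\int_B\Delta\Bigl(\frac{\varphi}{e\cdot f}\Bigr)\,e\cdot Rh\dd x
-\int_{B\cap A_H(f)}\varphi\,\frac{e\cdot h}{e\cdot f}\dd x,
\]
and \(\operatorname{IF}(\theta)=\ell(\varrho(\cdot,\theta)-f_\mu)\).
Then
\[
\Phi(f_{\mu_N})-\Phi(f_\mu)=\frac1N\sum_{j=1}^N\operatorname{IF}(\theta_j)+o_{\mathbb P}(N^{-1/2}).
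\]
Consequently, \(\sqrt N(\Phi(f_{\mu_N})-\Phi(f_\mu))\) converges in law to a centered normal variable with variance \(\int\operatorname{IF}^2\dd\mu\).
\end{theorem}

\begin{proof}
For \(h,h'\in\hh\), the field \(z=v_{h+h'}-v_h-v_{h'}\) lies in \(\Wl\) and has \(P\Delta z=0\).
By \eqref{eq:lin-global}, \(z=0\).
So \(h\mapsto v_h\) is \(\mathbb Q\)-linear, and \eqref{eq:vh} gives the extension \(R\).

The maps \(h\mapsto(u_{f+th}-u_f)/t\) are uniformly Lipschitz for the \(H^{-1}\) norm and converge to \(R\) on the dense set \(\hh\).
The unit ball of \(L^\infty\) is precompact in \(H^{-1}\), so the convergence is uniform on it.
With \(\varepsilon=\|g-f\|_\infty\), this gives \(u_g-u_f=R(g-f)+o(\varepsilon)\) in \(H^1_0\).

For small \(\varepsilon\), Theorem~\ref{thm:patch} gives in \(B\)
\[
\Delta\bigl(e\cdot(u_g-u_f)\bigr)
=(e\cdot f)(\chi_{A_H(g)}-\chi_{A_H(f)})+e\cdot(g-f)\chi_{A_H(g)},
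\]
and the two indicators differ by \(O(\varepsilon)\) in \(L^1(B)\).
Testing with \(\varphi/(e\cdot f)\) yields \(\Phi(g)-\Phi(f)=\ell(g-f)+o(\varepsilon)\).
For an integer \(k>d/2\), independence gives \(\mathbb E\|f_{\mu_N}-f_\mu\|_{H^k}^2\leq C/N\).
Sobolev embedding then shows that \(\|f_{\mu_N}-f_\mu\|_\infty=O_{\mathbb P}(N^{-1/2})\).
This proves the expansion, and the limit law follows because \(\operatorname{IF}\) is bounded and centered.
\end{proof}

\section{Application to several tax instruments}
\label{sec:tax}

We give a version of the firm model of \cite[Section~9]{Huang} with \(m\) taxed activities and \(d\) observable characteristics.
A firm of type \(\theta\), facing rates \(z\in\R^m\), chooses net investment \(y\in\R^m\) to maximize
\[
(\mathbf 1-z)\cdot\mathsf A(\theta)y-\tfrac12y\cdot\mathsf R(\theta)y.
\]
Here \(\mathsf A\) is diagonal, \(\mathsf R\) is symmetric and uniformly positive definite, and both are Lipschitz on a compact type space.
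The response is \(y=\mathsf R^{-1}\mathsf A(\mathbf 1-z)\).
Let the government's local loss be \((c(x,\theta)-\alpha(x))\cdot z-\omega\cdot y\), where \(\alpha\) is smooth, \(\omega\) is constant, and the implementation cost \(c\) satisfies the conditions of Assumption~\ref{ass:types}.
The reduced loss is affine in \(z\), with slope
\[
\varrho(x,\theta)=c(x,\theta)-\alpha(x)+\mathsf A(\theta)\mathsf R(\theta)^{-1}\omega.
\]
Floors, a ceiling, and limits on rate differentials give the polyhedron
\[
K=\{z:0\leq z_i\leq\bar\tau,\ |z_i-z_j|\leq\bar\delta\text{ for all }i,j\}.
\]
Any of these constraints may bind.

Suppose that the boundary values of the schedule are prescribed, and that the costs vary enough across types for the spanning condition of Corollary~\ref{cor:laws} to hold.
Then almost every reweighting in that corollary has the following structure.
Outside a closed \(\Hs^{d-1}\)-null set, every boundary between tax regimes is a smooth hypersurface across which the schedule gains or loses exactly one degree of freedom.
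Near each point of that hypersurface, its position is Lipschitz stable in \(W_1\).
The spanning condition requires \(c\) to depend on \(x\).
Costs that depend only on the type are covered by Theorem~\ref{thm:measure} and Corollary~\ref{cor:volume}, but not by Corollary~\ref{cor:laws}.

\section{Discussion and outlook}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses no classification of blow-ups for the system and no monotonicity formula.
It rests on a comparison between two facts.
Along a line of forcings, \(\Delta u\) has bounded variation, so a typical interface has only one velocity.
An interface at which several constraints could move independently would admit test fields that concentrate in other directions.
Proposition~\ref{prop:direction} shows that these facts are incompatible on a set of positive surface measure.

Some exceptional set must remain when \(d\geq2\).
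For two uncoupled instruments, two regular free boundaries can cross transversally along a set of dimension \(d-2\), and the crossing survives small smooth perturbations.
We do not know whether \(\dim\Sigma_f\leq d-2\) holds generically; the argument here gives only \(\Hs^{d-1}(\Sigma_f)=0\).

The theorem is an interior statement, and it uses infinitely many random coefficients.
The reduced integrand is affine in the policy.
The constants in Theorem~\ref{thm:patch} depend on the point and may deteriorate near \(\Sigma_f\).
Finally, the \(L^1\) estimate uses the same elliptic operator in every component, up to a constant coupling matrix.

\subsection{Conclusion}

For the Dirichlet energy with a generic smooth forcing, the corners of a polyhedral constraint affect the local structure of the free boundary only on a set of zero surface measure.
Elsewhere the system reduces to one scalar obstacle problem at a regular point.
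On these patches, Wasserstein stability and root-\(N\) inference extend from a threshold on an interval to any number of instruments in any dimension.

\appendix

\section{Kato's inequality for convex functions}

If \(z\in H^1_{\mathrm{loc}}\) and \(\Delta z\) is a Radon measure, then \(|\Delta z|\) does not charge sets of zero capacity.
Moreover, \(\int\nabla z\cdot\nabla\psi\dd x=-\int\psi\cdot\mathrm d\Delta z\) for every bounded, compactly supported, quasicontinuous \(\psi\in H^1\); see \cite{BrezisBrowder}.
The next lemma is a vector version of a familiar scalar inequality \cite{BrezisPonce}.

\begin{lemma}
\label{lem:kato}
Let \(z\in H^1_{\mathrm{loc}}(O;\R^m)\) on an open set \(O\), and suppose that \(\Delta z=\sigma|\Delta z|\) is a Radon measure.
If \(\Psi:\R^m\to\R\) is convex and Lipschitz, then \(\Delta\Psi(z)\) is a Radon measure and
\[
\Delta\Psi(z)\geq\Psi'(z;\sigma)\,|\Delta z|.
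\]
\end{lemma}

\begin{proof}
Let \(\Lambda=\operatorname{Lip}\Psi\), and fix a unit vector \(b\).
Let \(\Psi_\delta\) be the mollification of \(\Psi(\cdot+\delta b)\) at scale \(\delta^2\).
Convexity gives
\[
\nabla\Psi_\delta(y)\cdot b
\geq\frac{\Psi_\delta(y)-\Psi_\delta(y-\delta b)}{\delta}
\geq\Psi'(y;b)-2\Lambda\delta.
\]
For \(0\leq\varphi\in C_c^\infty(O)\), test with \(\varphi\nabla\Psi_\delta(z)\) and discard the nonnegative Hessian term.
This yields
\begin{align*}
\int\Psi_\delta(z)\Delta\varphi\dd x
&\geq\int\varphi\,\nabla\Psi_\delta(z)\cdot\sigma\dd|\Delta z|\\
&\geq\int\varphi\bigl(\Psi'(z;\sigma)-2\Lambda|\sigma-b|-2\Lambda\delta\bigr)\dd|\Delta z|.
\end{align*}
Let \(\delta\downarrow0\).
The distribution \(\Delta\Psi(z)\) is bounded below by \((\Psi'(z;\sigma)-2\Lambda|\sigma-b|)|\Delta z|\), so it is a Radon measure.
Partition \(O\) into finitely many Borel sets on each of which \(\sigma\) is within \(\varepsilon\) of a fixed unit vector.
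Apply the bound on each set with that vector as \(b\), and let \(\varepsilon\downarrow0\).
\end{proof}

\begin{lemma}
\label{lem:integrate}
Let \(0\leq w\in H^1_0(\Omega)\) satisfy \(\Delta w\geq\tau_1-\tau_2\), where \(\tau_1,\tau_2\) are finite positive measures.
Then \(\tau_1(\Omega)\leq\tau_2(\Omega)\).
\end{lemma}

\begin{proof}
The function \(\varphi_n=\min\{1,n\zeta\}\in H^1_0\) is superharmonic, continuous on \(\overline\Omega\), and zero on \(\partial\Omega\).
Test with the compactly supported Lipschitz function \((\varphi_n-\delta)_+\), and let \(\delta\downarrow0\).
This gives
\[
\int\varphi_n\dd(\tau_1-\tau_2)\leq-\int\nabla w\cdot\nabla\varphi_n\dd x\leq0.
\]
Finally, \(\varphi_n\uparrow1\) in \(\Omega\).
\end{proof}

\section{Construction of the adapted norm}

The following fact is known from the theory of products of projections; see \cite{VEB}.
We include a proof for completeness.

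\begin{lemma}
\label{lem:norm}
For every finite family \(\mathcal L\) of subspaces of \(\R^m\) containing \(\{0\}\), there is a norm satisfying \eqref{eq:norm}.
\end{lemma}

\begin{proof}
A chain is a sequence \(y_0,\dots,y_n\) with \(y_j=P_{L_j}y_{j-1}\) and \(L_j\in\mathcal L\).
Its length is \(\sum_j|y_j-y_{j-1}|\).
We show by induction on \(k\) that every chain using at most \(k\) different subspaces satisfies
\begin{equation}
(\text{length})^2\leq c_k\bigl(|y_0|^2-|y_n|^2\bigr).
\label{eq:chain}
\end{equation}
The case \(k=0\) is trivial.

Consider a chain using exactly \(k\) subspaces, with intersection \(M\).
Subtracting the common component in \(M\) changes neither side of \eqref{eq:chain}, so assume that the chain lies in \(M^\perp\).
There is \(\kappa\in(0,1)\), depending only on \(\mathcal L\), such that every \(y\in M^\perp\) is at distance at least \(\kappa|y|\) from one of these subspaces.

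Cut the chain into consecutive blocks, ending a block as soon as it has used all \(k\) subspaces.
Only the last block may be incomplete.
Without its final step, a block uses fewer than \(k\) subspaces.
By induction and Pythagoras' theorem, a block from \(y\) to \(y'\) has squared length at most \(c(|y|^2-|y'|^2)\), where \(c=c_{k-1}+1\).
A complete block visits every subspace, so its length is at least \(\kappa|y|\).
It therefore satisfies \(|y'|\leq\rho|y|\), where \(\rho^2=1-\kappa^2/c\).
The total length is at most \(\sqrt c\,|y_0|/(1-\rho)\).
The first block is complete, so \(|y_0|^2-|y_n|^2\geq(1-\rho^2)|y_0|^2\).
This proves \eqref{eq:chain}.

Let \(\Nn(y)\) be the supremum of the lengths of the chains starting at \(y\).
It is a supremum of seminorms, and it is at most \(C_0|y|\) by \eqref{eq:chain}.
Projection onto \(\{0\}\) gives \(\Nn(y)\geq|y|\).
Prefixing the step from \(y\) to \(P_Ly\) to any chain starting at \(P_Ly\) gives the remaining inequality in \eqref{eq:norm}.
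\end{proof}

\end{document}
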